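# Exact reduction to a vertex with $\tilde O(\sqrt m)$ linear solves

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized algorithm that moves a point $x$ of a box, without changing $Ax$ for a given $m\times n$ matrix $A$, (i) to a point with at most $(1+\epsilon)m$ inactive variables, using $\tilde O(1/\epsilon)$ linear solves, or (ii) to a vertex, using $\tilde O(\sqrt m)$ linear solves. Each solve has one right-hand side and the form used in interior point methods. The remaining work is $O(n)$ per solve. The bounds hold in expectation and in exact real arithmetic, for boxes in which every variable has a finite bound. They involve no condition number, tolerance or nondegeneracy assumption. As a consequence, an optimal basis of a linear program is obtained from an exact optimal primal-dual pair with $\tilde O(\sqrt n)$ solves.

**Keywords** Bound constraints · Purification · Crossover · Carathéodory's theorem · Randomized algorithm

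## 1 Introduction

We study the following reduction problem. Given $A\in\mathbb R^{m\times n}$, a box $\mathbf x=[\underline x,\overline x]$ and a point $x^0\in\mathbf x$, find a solution of

$$Ax=Ax^0,\qquad x\in\mathbf x \tag{1}$$

with few inactive variables. Every variable is assumed to have at least one finite bound. Then (1) has a vertex, and a vertex has at most $m$ inactive variables.

In the quadratic programming solver MINQ8 of Huyer and Neumaier [7], this is the task of the subprogram `reductionstep`. It shrinks the subspace on which a linear system must be solved, since these systems dominate the running time. But the reduction itself needs a new null vector of $A$ for each step, and a step is only guaranteed to fix one bound. We ask how many linear systems the reduction really requires.

In linear programming the same task is called purification [8]. It is the core of the crossover from an interior solution to an optimal basis [1,3,13], whose share of the running time has grown with the use of parallel hardware [15]. The classical methods use one pivot per fixed variable. Liu and Lu [10] replace the pivots by least squares problems within the same framework. Grouping variables [9,12] reduces the number of null vectors to $O(m\log(n/m))$ for $n\ge2m$. Fast matrix multiplication [2] lowers the operation count, but works with dense matrices. Perturbation methods [6] solve another linear program, and the perturbation must be small enough for the given data. We know of no published bound on the number of solves that is sublinear in $m$ and independent of the data.

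By a **solve** we mean finding a solution of a system

$$\begin{pmatrix}\Omega&A_{:,S}^T\\ A_{:,S}&0\end{pmatrix}\binom{p}{q}=\binom{r}{r'},\qquad \Omega\ge0\text{ diagonal},\quad S\subseteq\{1,\dots,n\}, \tag{2}$$

or reporting that there is none. We prove that a solution of (1) with at most $m+k$ inactive variables, and a vertex if $k=0$, can be found with an expected number of

$$\tilde O\Big(1+\frac{m}{k+\sqrt m}\Big)$$

solves, where $\tilde O$ hides a fixed power of $\log n$. The matrix is accessed in no other way. For comparison, short-step path following [14] takes $O(\sqrt n)$ solves to halve the duality gap. We assume exact real arithmetic, with square roots and with uniform and normal random numbers. The power of the logarithm is large, so the result is a theoretical one.

The difficulty is exactness. A random walk can bring many variables close to their bounds, as in Lovett and Meka [11]. But two nearly parallel constraints may differ by an arbitrarily small amount, and activating the wrong one violates the other. Rothvoss [16] activates many constraints exactly, at the price of solving a convex program. We resolve such ties by adding noise at a sequence of scales, so that each tie is broken relative to its own size.

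Three standard tools are used: the weight iteration of Cohen et al. [4], norm estimation by random right-hand sides [17], and the location of large entries by binary digit tests [5].

Section 2 describes the subprograms and then the whole algorithm. The proofs are in Sect. 3. Section 4 treats quadratic and linear programs, and Sect. 5 states the limits of the results.

## 2 The algorithm

We replace the null space of $A$ by an arbitrary subspace $W\subseteq\mathbb R^n$ of codimension at most $m$, where $m\ge1$ and $n\ge2$. A **projection** returns the unique solution of

$$\begin{aligned}&\min\ \sum_{i\notin F}\big(\tfrac12w_ip_i^2-r_ip_i\big)\\ &\text{s.t.}\quad p\in W,\quad p_F=h,\end{aligned} \tag{3}$$

for given $F$, $h$, $r$ and $w>0$, or reports infeasibility. For the null space of $A$, a projection is one solve.

Let $I$ be the inactive set of the current point $x$, and $N:=|I|$. For $i\in I$ choose $\delta_i$ such that $x_i+\delta_i$ is the nearest bound. Put

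$$Z:=\{(p_i/\delta_i)_{i\in I}\mid p\in W,\ p_i=0\text{ for }i\notin I\},\qquad d:=\dim Z.$$

Then $N\le m+d$, and $x$ is a vertex of $(x^0+W)\cap\mathbf x$ iff $d=0$. Every $z\in Z$ with $\|z\|_\infty\le1$ defines a feasible step, which activates the variables with $z_i=1$.

One round of the algorithm finds such a $z$ with about $d^2/N$ entries equal to one, up to logarithmic factors. The subprogram `weights` chooses a norm on $Z$. Next, `clusters` draws random directions and finds the constraints that each of them affects strongly. Then `approach` moves along all these directions until their clusters are almost active. Finally, `land` activates one constraint in many of the clusters.

**Notation.** Given positive weights $w_i$, $i\in I$, we parametrize $Z$ by

$$z_i=v_i^Ty,\qquad y\in\mathbb R^d,\qquad \sum_iw_iv_iv_i^T=I_d. \tag{4}$$

The $v_i$ are never computed, and a vector $y$ is always stored as the corresponding $z$. One projection yields $y=\sum_ir_iv_i$ for given $r$. In particular, $r_i=\sqrt{w_i}\,\xi_i$ with standard normal $\xi$ yields a standard normal $y$. The norm $\|\cdot\|$ is Euclidean, $e^i$ is the $i$th unit vector, and $\Pi_V$ is the orthogonal projector onto $V$.

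Let $L:=\lceil C\log n\rceil$ with a sufficiently large absolute constant $C$, so that in particular $L\ge400$. We use the parameters

$$\eta:=L^{-11},\quad \lambda:=L^{-8},\quad \alpha:=\eta^4/L,\quad \varepsilon_r:=L^{-6-2r},\quad \varepsilon:=\varepsilon_{2L},\quad \mu:=\varepsilon_{L+1}/4 .$$

An **estimate** of a number $a\ge0$ is a number in $[a,3a]$. If a linear map $\xi\mapsto M\xi$ costs one projection, we evaluate it at $64L$ fresh standard normal vectors. For any fixed $c$, twice the mean of $(c^TM\xi)^2$ is then an estimate of $\|M^Tc\|^2$, except with probability at most $2^{-L}$, by the $\chi^2$ tail bound. All estimates below are obtained in this way, with vectors $c$ having at most two nonzeros.

### 2.1 `weights`

Start with $w_i^1:=1/N$, and let $T:=\lceil\log_24N\rceil$. For $t=1,\dots,T$, compute estimates $\nu_i$ of $\|v_i\|^2$ for the weights $w^t$, and set $w_i^{t+1}:=w_i^t\nu_i+1/N$. Return

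$$w:=\frac2T\sum_{t=1}^Tw^t,\qquad \omega:=\sum_iw_i .$$

From now on, (4) refers to these weights.

### 2.2 `clusters`

Let $s:=\lfloor\alpha\omega^2/N\rfloor$. Draw $u_1,\dots,u_s$ independently, each equal to $v_i$ with probability $w_i/\omega$. The **mass** of $i\in I$ on a set $R\subseteq\{1,\dots,s\}$ is $\sum_{j\in R}(v_i^Tu_j)^2$.

Draw $4L^2$ sets $R$, each containing every index independently with probability $1/(2L)$. Write the indices with $L$ binary digits, so that each digit splits $R$ into two parts. Estimate the masses of all $i$ on each $R$ and on its $2L$ parts. Suppose that for some $i$ and $R$,

- the estimate on $R$ is at least $L^4\eta^2$, and
- for each digit, exactly one of the two parts has an estimate above $3L\eta^2$.

Then the digit values of these parts spell an index $j$, and we put $i$ into the **cluster** $H_j$.

Let $J_0$ consist of the $j$ whose cluster is nonempty and meets no other cluster. For $j\in J_0$ define

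$$\varphi_j(y):=\max_{i\in H_j}|v_i^Ty|,\qquad a_j:=\varphi_j\Big(\sum_{l\in J_0}\pm u_l\Big),$$

using one vector of independent random signs. Return $J:=\{j\in J_0\mid a_j\ge1/20\}$.

### 2.3 `approach`

This subprogram drives $\varphi_j(y)$ towards 1 by rescaling the coefficient $t_j$ of $u_j$. With a small probability a cluster steps back instead and retires. This gives every update mean zero, so that the effects of the many directions on a foreign constraint largely cancel.

> **Input:** $J$, and $u_j,H_j,a_j$ for $j\in J$
> $t_j=\pm(1-\varepsilon_0)/a_j$ with fresh random signs; all $j\in J$ are live
> $y_0=\sum_{j\in J}t_ju_j$
> **for** $r=1$ **to** $2L$ **do**
> &emsp;$\tau_j=0$ for all $j\in J$
> &emsp;**for** *all live* $j$ **do**
> &emsp;&emsp;$\theta_j=(1-\varepsilon_r)/\varphi_j(y_{r-1})-1$
> &emsp;&emsp;With probability $1/(2L)$, set $\tau_j=-(2L-1)\theta_j$ and retire $j$
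> &emsp;&emsp;Otherwise set $\tau_j=\theta_j$
> &emsp;**end**
> &emsp;Draw a standard normal $g_r\in\mathbb R^d$
> &emsp;$y_r=y_{r-1}+\sum_j\tau_jt_ju_j+\varepsilon_{r+1}g_r$
> &emsp;$t_j=(1+\tau_j)t_j$ for all $j\in J$
> **end**
> **Output:** $y=y_{2L}$, the live indices

**Algorithm 1:** `approach`

### 2.4 `land`

For each live $j$ choose a **leader** $i_j\in H_j$ and a sign $\sigma_j$ with $\sigma_jv_{i_j}^Ty=\varphi_j(y)$. Another index $i\in H_j$ is called **shielded** if both vectors $\ell=\sigma_jv_{i_j}\pm v_i$ satisfy

$$\ell^Ty\ge\tfrac12\mu\sqrt{\nu(\ell)}, \tag{5}$$

where $\nu(\ell)$ is an estimate of $\|\ell\|^2$. Let $E$ consist of all indices in $\bigcup_{j\in J}H_j$ that are not shielded. It includes the leaders and all members of retired clusters.

Let $B$ be the matrix with rows $v_i^T$, $i\in E$, and put

$$\Lambda:=(500N)^2,\qquad M:=I_d+\Lambda B^TB,\qquad P:=\Lambda BM^{-1}B^T .$$

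A product with $P$ costs one projection, with the weights on $E$ increased by $\Lambda$. Let $G$ be the set of leaders $i$ for which the estimate of $\|e^i-Pe^i\|^2$ is at most $(10N)^{-2}$. One more projection solves

$$\begin{aligned}&\min\ \Delta^TM\Delta\\ &\text{s.t.}\quad v_{i_j}^T(y+\Delta)=\sigma_j\quad\text{for }i_j\in G.\end{aligned} \tag{6}$$

Let $z$ correspond to $y+\Delta$. Return whichever of $z$ and $-z$ has more entries equal to 1 on $G$.

### 2.5 The complete algorithm

> **Input:** $x=x^0$, an integer $k\ge0$
> **repeat**
> &emsp;**if** $k\ge1$ **and** $N\le m+k$ **then** stop
> &emsp;Project a standard normal vector orthogonally onto $Z$, giving $z'$
> &emsp;**if** $z'=0$ **then** stop
> &emsp;Compute $z$ by `weights`, `clusters`, `approach` and `land`
> &emsp;**if** $\|z\|_\infty\le1$ **and** some $z_i=1$ **then** take the step $z$
> &emsp;**else** move along $z'$ or $-z'$ until a bound is reached
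> **end**
> **Output:** $x$

**Algorithm 2:** The reduction algorithm

If $s=0$, or if an operation in a subprogram is undefined, the last branch is taken. Thus $x$ always remains feasible, and every round decreases $d$.

## 3 Termination and complexity

Lemmas 1–4 concern one round with $d\ge1$. We call it a **mishap** if an estimate is wrong, or if one of the events given this name in the proofs occurs. There are $O(n^2L^4)$ such events, each of probability at most $2^{-L}$. We choose $C$ so that these probabilities sum to at most $1/150$.

We repeatedly use Hoeffding's inequality in the following form. If the $X_j$ are independent with mean zero and $|X_j|\le\beta$, then

$$\Pr\Big(\Big|\sum_jc_jX_j\Big|>L\beta\|c\|\Big)\le2e^{-L^2/2}. \tag{7}$$

**Lemma 1** *If no mishap occurs, then $\|v_i\|\le1$ for all $i$, and $d\le\omega\le8d$.*

*Proof* Let $q_i^t$ be the value of $\|v_i\|^2$ for the weights $w^t$. By (4),

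$$w_i^tq_i^t\le1,\qquad \sum_iw_i^tq_i^t=d,\qquad q_i^t=\max\Big\{z_i^2\Bigm| z\in Z,\ \sum_lw_l^tz_l^2\le1\Big\}.$$

Hence $w_i^t\le4$ and $\sum_iw_i^t\le4d$ for all $t$, which gives $\omega\le8d$. From $w_i^{t+1}\ge w_i^tq_i^t$ we get $\prod_{t\le T}q_i^t\le4N\le2^T$.

If $z_i$ vanishes on $Z$, then $v_i=0$. Otherwise the arithmetic-geometric mean inequality gives, for $z\in Z$,

$$\sum_lw_lz_l^2\ge\frac2T\sum_{t=1}^T\frac{z_i^2}{q_i^t}\ge z_i^2 .$$

Thus $\|v_i\|\le1$, and $d=\sum_iw_i\|v_i\|^2\le\omega$. □

We now fix weights with these properties. For the analysis only, define

$$H_j^+:=\{i\mid |v_i^Tu_j|\ge\eta\},\qquad V_j:=\operatorname{span}\{v_i\mid i\in H_j^+\},\qquad V_{-j}:=\sum_{l\ne j}V_l .$$

We call $j$ **good** if

$$\|u_j\|^2\ge\frac1{16},\qquad \sum_{l\ne j}\|\Pi_{V_j}u_l\|^2<\eta^2,\qquad \|\Pi_{V_{-j}}u_j\|^2<\eta^2. \tag{8}$$

The last two conditions involve only spans. This is why near dependencies within a cluster do no harm.

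**Lemma 2** *Each $j$ is good with probability at least $1/20$. If no mishap occurs, then $H_j\subseteq H_j^+$ for all $j$, every good $j$ belongs to $J$, and*

$$\sum_{j:\ i\notin H_j}(v_i^Tu_j)^2\le\lambda^2\quad(i\in I),\qquad |a_j-\varphi_j(u_j)|\le L\lambda\quad(j\in J_0). \tag{9}$$

*Proof* By (4), $\mathbb E\,u_ju_j^T=I_d/\omega$. Hence $\mathbb E\|u_j\|^2\ge1/8$. As $\|u_j\|\le1$, the first condition in (8) holds with probability at least $1/16$.

By Markov's inequality, $\mathbb E\dim V_j\le\mathbb E|H_j^+|\le N/(\omega\eta^2)$. For a fixed subspace $V$ we have $\mathbb E\|\Pi_Vu_l\|^2=\dim V/\omega$. By independence, the left sides of the other two conditions in (8) have expectation at most

$$\frac{sN}{\omega^2\eta^2}\le\frac{\eta^2}{L}.$$

So $j$ is good with probability at least $1/16-2/L\ge1/20$.

For fixed $i$, the variables $X_j:=\min\{(v_i^Tu_j)^2/\eta^2,1\}$ are independent and lie in $[0,1]$. Their sum has expectation at most $s/(\omega\eta^2)\le8\alpha/\eta^2\le1$. Therefore $\Pr(\sum_jX_j>L)\le e^{2-L}$. We count this event as a mishap, so that

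$$\sum_j\min\{(v_i^Tu_j)^2,\eta^2\}\le L\eta^2. \tag{10}$$

Suppose that a set $R$ causes $i$ to be put into $H_j$. Every index of $R$ other than $j$ lies in one of $L$ parts of mass at most $3L\eta^2$. Hence

$$(v_i^Tu_j)^2\ge(L^4/3-3L^2)\eta^2\ge\eta^2 .$$

This proves $H_j\subseteq H_j^+$.

Conversely, let $|v_i^Tu_j|\ge L^2\eta$. By (10), at most $L$ indices $l$ have $|v_i^Tu_l|\ge\eta$. A random $R$ contains $j$ and none of the others with probability at least $1/(4L)$. It is a mishap if none of the $4L^2$ sets does so. For such an $R$, the mass on $R\setminus\{j\}$ is at most $L\eta^2$ by (10). Both tests of Sect. 2.2 are then passed, and $i\in H_j$.

Thus every term of the sum in (9) is below $L^4\eta^2$, and (10) bounds the sum by $L^5\eta^2\le\lambda^2$. Barring a mishap, the second part of (9) now follows from (7).

Finally, let $j$ be good. An index in $H_j^+\cap H_l^+$ with $l\ne j$ would give $\|\Pi_{V_j}u_l\|\ge\eta$, contrary to (8). The index $i$ with which $u_j=v_i$ was drawn satisfies $v_i^Tu_j\ge1/16$, and so lies in $H_j$. Hence $j\in J_0$ and $a_j\ge1/16-L\lambda\ge1/20$. □

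**Lemma 3** *If no mishap occurs, the output $y$ of* `approach` *has the following properties.*

(i) *$|v_i^Ty|\le\varepsilon_0$ if $i$ lies in no $H_j$ with $j\in J$.*

(ii) *$\varphi_j(y)\le1-0.9\varepsilon$ for all $j\in J$. If $j$ is live, then $\varphi_j(y)\ge1-1.1\varepsilon$, and its leader satisfies $|v_{i_j}^Tu_j|\ge1/24$.*

(iii) *If $j$ is good and $\ell=v_i\pm v_{i'}$ with $i,i'\in H_j$, then $|\ell^Ty|\ge\mu\|\ell\|$.*

*Proof* We use two kinds of test vectors. The first are the $v_i$, where $v_i$ has the owner $j\in J$ if $i\in H_j$, and no owner if there is no such $j$. The second are the nonzero vectors in (iii), normalized to length one, with owner $j$. By (8) and (9), each test vector $\ell$ satisfies $\sum_l(\ell^Tu_l)^2\le\lambda^2$, where $l$ runs over $J$ without the owner.

For a test vector with owner $j$ write

$$\ell^Ty_r=t_j\,\ell^Tu_j+e_r(\ell),$$

with the value of $t_j$ after step $r$. If there is no owner, omit the first term. We show by induction on $r$ that

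$$|e_r|\le\varepsilon_0,\qquad \tfrac12\le|t_j|\le21,\qquad |1-\varepsilon_r-\varphi_j(y_r)|\le\varepsilon_r/10\ \text{ for live }j. \tag{11}$$

Initially $0.9\le|t_j|\le20$. Barring a mishap, (7) gives $|e_0|\le20L\lambda$. With (9) we obtain $|1-\varepsilon_0-\varphi_j(y_0)|\le40L\lambda\le\varepsilon_0/10$.

Assume (11) up to step $r-1$. Then

$$0<\theta_j\le2\varepsilon_{r-1},\qquad |\tau_j|\le4L\varepsilon_{r-1},\qquad |\tau_jt_j|\le L^2\varepsilon_{r-1}. \tag{12}$$

Given the past, the $\tau_j$ are independent with mean zero. Barring a mishap, (7) and the normal tail bound give

$$|e_r-e_{r-1}|\le L^3\lambda\varepsilon_{r-1}+L\varepsilon_{r+1}\le2\varepsilon_r/L. \tag{13}$$

Summing (13) gives the first claim in (11). The second follows because the $|\tau_j|$ sum over all steps to at most $8L\varepsilon_0$. For $i\in H_j$ we have

$$v_i^Ty_r=(1+\tau_j)v_i^Ty_{r-1}-\tau_je_{r-1}+(e_r-e_{r-1}),$$

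and hence

$$|\varphi_j(y_r)-(1+\tau_j)\varphi_j(y_{r-1})|\le|\tau_j|\varepsilon_0+2\varepsilon_r/L. \tag{14}$$

If $j$ stays live, then $(1+\tau_j)\varphi_j(y_{r-1})=1-\varepsilon_r$, and the right side of (14) is at most $(2L^{-4}+2/L)\varepsilon_r\le\varepsilon_r/10$. This completes the induction and proves (i).

If $j$ retires in step $r$, then $\tau_j<0$ and $\varphi_j(y_{r-1})\ge\varepsilon_0$. By (14), $\varphi_j$ increases by at most $2\varepsilon_{r'}/L$ in each step $r'\ge r$. Therefore

$$\varphi_j(y)\le1-0.9\varepsilon_{r-1}+4\varepsilon_r/L\le1-0.9\varepsilon .$$

For live $j$, (11) gives the bounds on $\varphi_j(y)$, and $21|v_{i_j}^Tu_j|\ge\varphi_j(y)-\varepsilon_0\ge0.9$. This proves (ii).

For (iii), let $\ell$ be a test vector of the second kind. If $|\ell^Tu_j|>L^{-5}$, then (11) gives $|\ell^Ty|\ge L^{-5}/2-\varepsilon_0\ge\mu$.

So let $|\ell^Tu_j|\le L^{-5}$. Given everything drawn before $g_r$, the number $\ell^Ty_r$ is normal with standard deviation $\varepsilon_{r+1}$. Thus

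$$|\ell^Ty_r|\ge\varepsilon_{r+1}/2 \tag{15}$$

has conditional probability at least $1/2$. It is a mishap if (15) fails for all $r=1,\dots,L$. Choose $r\le L$ satisfying (15). By (12) and (13), the later steps change $\ell^Ty_r$ by at most

$$\sum_{r'>r}\big(L^{-3}\varepsilon_{r'-1}+2\varepsilon_{r'}/L\big)\le6\varepsilon_{r+1}/L\le\varepsilon_{r+1}/4 .$$

Hence $|\ell^Ty|\ge\varepsilon_{r+1}/4\ge\mu$. □

The ties are thus broken in the first $L$ steps. The last $L$ steps make the remaining distance $\varepsilon$ much smaller than the margin $\mu$.

**Lemma 4** *If no mishap occurs, then $G$ contains the leader of every good live index, and the $v_i$, $i\in G$, are linearly independent. Moreover, the output of* `land` *satisfies $\|z\|_\infty\le1$ and $|z_i|=1$ for $i\in G$.*

*Proof* For $i\in E$, the vector $y^i:=\Lambda M^{-1}v_i$ minimizes

$$\|By'-e^i\|^2+\|y'\|^2/\Lambda \tag{16}$$

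over $y'$, and $By^i=Pe^i$. Comparison with $y'=0$ shows that $\|y^i\|\le500N$.

Let $j$ be good and live, with leader $i$. The vectors $\ell$ in (5) satisfy $\ell^Ty\ge0$ by the choice of the leader. By Lemma 3(iii) they satisfy (5). Hence $E\cap H_j=\{i\}$, and $u:=u_j-\Pi_{V_{-j}}u_j$ is orthogonal to all other rows of $B$.

By (8) and Lemma 3(ii), $|v_i^Tu|\ge1/24-\eta\ge1/25$. Inserting $y'=u/(v_i^Tu)$ into (16) gives $\|Pe^i-e^i\|^2\le625/\Lambda$. Its estimate is at most $1875/\Lambda<(10N)^{-2}$, so $i\in G$.

By the definition of $G$, every $\beta\in\mathbb R^E$ supported on $G$ satisfies

$$\|\beta-P\beta\|_\infty\le\|\beta\|_\infty/10. \tag{17}$$

Thus $P_{G,G}$ is nonsingular, and the $v_i$, $i\in G$, are independent. Choose $\beta$ supported on $G$ with $(P\beta)_{i_j}=\sigma_j-v_{i_j}^Ty$ for $i_j\in G$. By Lemma 3(ii) and (17), $\|\beta\|_\infty\le1.25\varepsilon$.

The vector $\Delta:=\sum_i\beta_iy^i$ is feasible for (6). It is optimal because $M\Delta$ lies in the span of the $v_i$, $i\in G$. Since $\mu/\varepsilon=L^{2L-2}/4$, we have

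$$\|\Delta\|\le625N^2\varepsilon\le\mu/2 .$$

It remains to bound $z_i=v_i^T(y+\Delta)$.

- For $i\in G$ we have $|z_i|=1$.
- For $i\in E\setminus G$, (17) gives $|v_i^T\Delta|\le\varepsilon/8$, so $|z_i|<1$ by Lemma 3(ii).
- If $i\in H_j$ is shielded, (5) gives $\ell^T(y+\Delta)\ge0$ for both signs. Hence $|z_i|\le\sigma_jz_{i_j}\le1$, because $i_j\in E$.
- For all other $i$, Lemma 3(i) gives $|z_i|\le\varepsilon_0+\mu/2<1$. □

**Theorem 1** *Let $W\subseteq\mathbb R^n$ have codimension at most $m$, let every variable of $\mathbf x$ have a finite bound, and let $x^0\in\mathbf x$. With probability one, Algorithm 2 returns a point of $(x^0+W)\cap\mathbf x$ that keeps the active variables of $x^0$ fixed and has at most $m+k$ inactive variables. For $k=0$ this point is a vertex. The expected number of projections is*

$$O\Big(\Big(\frac m{k+\sqrt m}+\log n\Big)\log^{49}n\Big). \tag{18}$$

*The expected number of other operations is $O(n)$ times (18), and they need storage for $\tilde O(n)$ numbers.*

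*Proof* Every round preserves feasibility and decreases $d$. With probability one, $z'=0$ only if $d=0$. This proves the claims about the output.

A round uses $O(L^4)$ projections, most of them in `clusters`, and $O(nL^4)$ other operations and storage locations. It remains to count the rounds.

With probability at least $1/2$, `weights` has no mishap, and then $s\ge s_0:=\lfloor\alpha d^2/N\rfloor$. Condition on its output. The retirement decisions can be drawn in advance, independently of everything else. So each $j$ is good and never retires with probability at least

$$\frac1{20}\Big(1-\frac1{2L}\Big)^{2L}\ge\frac1{60}.$$

Count $|G|$ as zero after a mishap. Then Lemmas 2 and 4 give $\mathbb E|G|\ge s/60-s/150=s/100$. The step activates at least $|G|/2$ independent constraints.

Since $N\le m+d$, the expected decrease of $d$ in one round is therefore at least

$$\max\Big\{1,\frac{s_0}{400}\Big\}\ge \psi(d):=\max\Big\{1,\frac{\alpha d^2}{401(m+d)}\Big\}.$$

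The function $\psi$ is nondecreasing, and rounds are performed only while $d>k$. Hence each round decreases

$$\Psi(d):=\sum_{l=1}^d\frac1{\psi(\max\{l,k\})}$$

by at least 1 in expectation. The expected number of rounds is thus at most $\Psi(n)$. For $k\ge1$,

$$\Psi(n)\le\frac{401}\alpha\Big(\frac{2m}k+1+\log n\Big).$$

For any $k$, bounding the first $\lceil\sqrt m\rceil$ terms by 1 gives

$$\Psi(n)\le\lceil\sqrt m\rceil+\frac{401}{\alpha}\big(\sqrt m+\log n\big).$$

As $1/\alpha=L^{45}$, the smaller of these two bounds yields (18). □

If $W$ is accessible only through projections, randomization cannot be avoided.

**Proposition 1** *Let $n>m$, $\mathbf x=[-1,1]^n$ and $x^0=0$. Suppose that a deterministic algorithm accesses $W$ only through (3), and returns a point of $W\cap\mathbf x$ with an active variable for every $W$ of codimension $m$. Then it needs at least $m$ projections in the worst case.*

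*Proof* Extend $h$ and $r$ in (3) by zeros. If $h\ne0$, report infeasibility and record $h$. If $h=0$, return $p=0$ and record $r$. These answers are correct for every $W$ orthogonal to the recorded vectors. After fewer than $m$ projections, such a $W$ of codimension $m$ can also be chosen orthogonal to the nonzero output. □

## 4 Quadratic and linear programs

MINQ8 [7] minimizes

$$f(x)=\gamma+c^Tx+\tfrac12(Ax-b)^TD(Ax-b) \tag{19}$$

over $\mathbf x$, where $D$ is diagonal. Let $A_+$ consist of the $m_+$ rows of $A$ with $D_{i,i}>0$. Let $\hat A$ be $A_+$ with the gradient $g$ of $f$ at $x^0$ appended as a row.

**Corollary 1** *Let every variable have a finite bound, and let $k\ge0$. A point $x\in\mathbf x$ with $f(x)\le f(x^0)$ and at most $m_++1+k$ inactive variables can be found with an expected number of $\tilde O\big(1+m_+/(k+\sqrt{m_++1})\big)$ solves for $\hat A$.*

*Proof* Apply Theorem 1 to the null space of $\hat A$. For $p$ in this space,

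$$f(x^0+p)-f(x^0)=\tfrac12\sum_{D_{i,i}<0}D_{i,i}(Ap)_i^2\le0 .\qquad\square$$

Next we consider the linear program

$$\begin{aligned}&\min\ c^Tx\\ &\text{s.t.}\quad Ax=b,\quad x\ge0,\end{aligned} \tag{20}$$

where $A$ has rank $m$. The division of the following proof into a primal and a dual phase is that of Megiddo [13].

**Theorem 2** *From exact optimal solutions of (20) and its dual, a basis that is both primal and dual feasible can be found with probability one, using an expected number of $\tilde O(\sqrt n)$ solves and $\tilde O(n^{3/2})$ other operations. The dual solution is assumed to be given with its slack vector.*

*Proof* We apply Theorem 1 three times, with $k=0$ and the nonnegative orthant as the box.

First take the null space of $A$ and start at the primal solution. Zeros are preserved, so the result is still complementary to the dual slack. It is an optimal vertex, and its support $S_0$ indexes independent columns.

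Next take the range of $A^T$ and start at the dual slack. Here the solution of (3) is $p=A^Tq$, where

$$\pi_i/w_i+(A^Tq)_i=r_i/w_i\ \ (i\notin F),\qquad (A^Tq)_F=h,\qquad A\pi=0 .$$

This is a system (2), and $p_i=(r_i-\pi_i)/w_i$ for $i\notin F$. We obtain a feasible dual slack whose zero set $S_1\supseteq S_0$ satisfies $\operatorname{rank}A_{:,S_1}=m$.

Finally, let $U:=S_1\setminus S_0$ and $W:=\{p_U\mid A_{:,S_1}p=0\}$. A projection is a solve with zero diagonal entries on $S_0$. Start at a uniformly random $\xi\in(0,1)^U$, and let $U'$ be the support of the resulting vertex. The columns indexed by $S:=S_0\cup U'$ are independent, and their span contains $A_{:,U}\xi$.

Modulo the span of the columns in $S_0$, the vector $A_{:,U}\xi$ has a density. With probability one it therefore avoids the finitely many proper subspaces spanned by columns that include those in $S_0$. So $S$ is a basis with $S_0\subseteq S\subseteq S_1$, and hence primal and dual feasible. □

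No factorization of $A$ has to be stored for the reduction problem.

**Corollary 2** *Let $m\le n$, let every variable have a finite bound, and let $A$ be available only through products with $A$ and $A^T$. With storage for $\tilde O(n)$ numbers, a vertex of (1) can be found using an expected number of $\tilde O(m^{3/2})$ products. For $0<\epsilon\le1$, a solution with at most $(1+\epsilon)m$ inactive variables takes an expected number of $\tilde O(m/\epsilon)$ products.*

*Proof* In (3) the weights are positive, so (2) reduces to a positive semidefinite system of order $m$. In exact arithmetic, conjugate gradients solve it in at most $m$ steps whenever it is consistent. Apply Theorem 1 with $k=0$ and $k=\lfloor\epsilon m\rfloor$. □

## 5 Discussion

The reduction step need not spend one linear system on each bound that it fixes. Polylogarithmically many solves bring the number of inactive variables within any fixed factor $1+\epsilon$ of $m$, and $\tilde O(\sqrt m)$ solves reach a vertex exactly, however ill-conditioned or degenerate the data are.

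These are statements about exact arithmetic. We have analyzed neither rounding errors nor the lengths of the numbers. The parameters were chosen to keep the proofs short and are unsuitable for computation. For dense matrices we claim no improvement over methods based on fast matrix multiplication.

We have also not shown that $\sqrt m$ is optimal, since Proposition 1 applies only to deterministic algorithms. The factor comes from (8), which requires the clusters of one round to span a small part of $\mathbb R^d$. Whether polylogarithmically many solves suffice for an exact vertex is not settled here.
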